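# When Type II Error Control Replaces the Logarithmic Dependence Correction in Sequential Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential stepdown and stepup procedures of Bartroff (2018) control tail probabilities of the false discovery and false nondiscovery proportions for $J$ arbitrarily dependent data streams. To do so they divide both the type I and the type II step values by constants asymptotic to $\log J$. We determine how much of this correction is necessary when every stream obeys either its null or its alternative hypothesis and every component test terminates. For stepdown procedures, slightly trimmed Lehmann–Romano step values with multipliers $p$ and $q$ keep both error probabilities at most $p+q$, for every $J$ and every dependence. As $J\to\infty$ with tolerance $\gamma$ fixed, their worst-case type I error is asymptotic to $\min\{p+q,\ \kappa p\log J\}$, where $\kappa=\gamma/\log\{1/(1-\gamma)\}$. For stepup procedures a logarithm remains necessary, but the published correction is asymptotically too large by exactly the factor $1/\gamma$. The lower bounds hold for every procedure, stepwise or not, that samples no longer and rejects no less.

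## 1 Introduction and Summary

Control of the false discovery proportion (FDP) under arbitrary dependence usually carries a cost that is logarithmic in the number $J$ of hypotheses. Lehmann and Romano (2005) obtained $P(\mathrm{FDP}>\gamma)\le\alpha$ by dividing their stepdown values by a harmonic sum, following Hommel (1983). Romano and Shaikh (2006a) found a smaller divisor $D_1$. For stepup procedures, Romano and Shaikh (2006b) found a divisor $D_2$ and proved that it cannot be reduced. Döhler (2014) improved such step values by linear programming, and Guo, He and Sarkar (2014) improved them using pairwise joint distributions. For the false discovery rate, Su (2018) obtained a bound free of $J$ by restricting the dependence among the true nulls.

Bartroff (2018) carried the Romano–Shaikh step values over to streaming data. There the false nondiscovery proportion (FNP) can be controlled at the same time, and his procedures apply the divisor once for each error type. He inferred from the fixed sample size examples that the bounds cannot be improved without assumptions on the dependence. The later bounds of Hankin and Bartroff (2024) for the false discovery rate also treat the two error types separately. The optimality theory of Song and Fellouris (2019) and Liu and Song (2026) concerns independent streams.

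The purpose of this paper is to show that the two error types interact, and to measure the interaction sharply. The classical bad examples choose the number of correct rejections at random from about $\log J$ scales. At all but the largest scales, most of the false nulls are accepted. A list of $p$-values is free to behave like this. Sequential tests with type II error probabilities at most $q$ can do so only with probability about $q$, however they depend on one another.

We assume that each stream obeys its null or its alternative, and that each component test terminates. Let $p$ and $q$ multiply the type I and type II step values, let $\alpha$ and $\beta$ be the target error levels, and keep the FDP and FNP tolerances fixed in $(0,1)$. Our findings are as follows.

- Stepdown procedures need no logarithm. With slightly trimmed step values, constant multipliers are valid for all $J$ if and only if $p+q\le\min\{\alpha,\beta\}$.
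- If $q$ exceeds $\alpha$ by a fixed margin, the logarithm returns on the type I side, and we find its exact coefficient.
- Stepup procedures need the logarithm on both sides, but with a smaller coefficient, which we also find exactly.
- As $J\to\infty$, the worst-case value of $P(\mathrm{FDP}>\gamma)$ tends to $0$ for Bartroff's recommended stepdown procedure and to $\gamma\alpha$ for his stepup procedure.

Section 2 gives the setup and Section 3 the main theorems. Section 4 applies them to the choice of step values, and Section 5 discusses their scope. The proofs are in Section 6.

## 2 Setup

### 2.1 Data Streams, Hypotheses, and Error Metrics

There are $J\ge2$ data streams, with no restriction on their joint distribution. Stream $j$ has a parameter $\theta^{(j)}$, a null hypothesis $H^{(j)}$ and a disjoint alternative $G^{(j)}$. The null is *true* if $\theta^{(j)}\in H^{(j)}$ and *false* if $\theta^{(j)}\in G^{(j)}$. Let $v$ and $m$ be the numbers of true and false nulls.

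Suppose that a procedure rejects $R$ nulls, of which $V$ are true, and accepts the others, of which $W$ are false. Put $S=R-V$. For fixed $\gamma_1,\gamma_2\in(0,1)$, the error metrics are
$$\gamma_1\text{-FDP}=P(V>\gamma_1R),\qquad \gamma_2\text{-FNP}=P\big(W>\gamma_2(J-R)\big).$$

### 2.2 Test Statistics, Step Values, and Procedures

Let $\alpha_1\le\dots\le\alpha_J$ and $\beta_1\le\dots\le\beta_J$ be step values. As in Bartroff (2018), stream $j$ has a statistic $\Lambda^{(j)}(n)$, $n\ge1$. The statistics are standardized so that all streams share the critical values
$$a_1\le\dots\le a_J<b_J\le\dots\le b_1 .$$
Two critical values coincide only if their step values do. For all $j$ and $t$,
$$P\big(\Lambda^{(j)}\text{ reaches }[b_t,\infty)\text{ before }(-\infty,a_1]\big)\le\alpha_t\quad\text{if }H^{(j)}\text{ is true},\tag{1}$$
$$P\big(\Lambda^{(j)}\text{ reaches }(-\infty,a_t]\text{ before }[b_1,\infty)\big)\le\beta_t\quad\text{if }H^{(j)}\text{ is false}.\tag{2}$$

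Bartroff's procedures act as follows. Suppose that $r$ nulls were rejected before time $n$, and that the undecided streams have statistics $y_1\ge y_2\ge\cdots$ at time $n$.

- The *stepdown* procedure rejects the top $i$ of them, where $i$ is the largest index such that $y_\ell\ge b_{r+\ell}$ for all $\ell\le i$.
- The *stepup* procedure rejects the top $i$, where $i$ is the largest index such that $y_i\ge b_{r+i}$.

If there is no such index, nothing is rejected at time $n$. Acceptances are made by the mirror-image rule, using the $a_t$. A stream is no longer sampled once it has been decided.

We use two conditions that are not needed for the error bounds in Bartroff (2018).

**(A1)** Every null is true or false, so that $v+m=J$.

**(A2)** Every statistic leaves $(a_1,b_1)$ in finite time, almost surely.

Neither condition concerns dependence. Both hold for sequential probability ratio tests when each stream is i.i.d. from one of its two hypothesized laws, as in the known-variance simulations of that paper.

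The *Lehmann–Romano* sequence and its *trimmed* version are
$$\delta_t(\gamma)=\frac{\lfloor\gamma t\rfloor+1}{J+\lfloor\gamma t\rfloor+1-t},\qquad \delta^\circ_t(\gamma)=\frac{\max\{1,\lfloor\gamma t\rfloor\}}{J+\lfloor\gamma t\rfloor+1-t}.$$
Both are nondecreasing in $t$, their denominators are at most $J$, and $\delta_t^\circ\le\delta_t\le1$. For multipliers $p,q>0$ with $p+q<1$, we take
$$\alpha_t=p\,\delta_t(\gamma_1),\qquad\beta_t=q\,\delta_t(\gamma_2),\tag{3}$$
or the same with $\delta^\circ$ in place of $\delta$. Bartroff recommends (3) with $p=\alpha/D_i(\gamma_1)$ and $q=\beta/D_i(\gamma_2)$, where $i=1$ for stepdown and $i=2$ for stepup. The definitions of the $D_i$ are recalled in Section 6.3.

The *worst-case error* of a procedure is the supremum of its $\gamma_1$-FDP over all hypotheses, statistics and joint distributions satisfying (1), (2), (A1) and (A2). We denote it by $\mathcal E_D$ for the stepdown procedure and by $\mathcal E_U$ for the stepup procedure. Every statement about $\gamma_1$-FDP has a mirror image about $\gamma_2$-FNP, obtained by exchanging $(p,\gamma_1)$ with $(q,\gamma_2)$ and nulls with alternatives.

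A possibly randomized sequential procedure *dominates* another if, on every sample path, it samples no stream longer and rejects every null that the other rejects. In particular, each procedure dominates itself. We write $L=\log J$. All asymptotic statements are for $J\to\infty$ with $\gamma_1,\gamma_2$ fixed, and those of Section 3 are uniform in $p$ and $q$.

## 3 Worst-Case Generalized Error Rates

### 3.1 Stepdown Procedures

Our first result holds for every $J$.

**Theorem 3.1.** *Assume (1), (2) and (A2). Whatever the dependence between streams, the stepdown procedure has the following properties.*

*(i) Under (A1), with trimmed step values, both $\gamma_1$-FDP and $\gamma_2$-FNP are at most $p+q$.*

*(ii) Under (A1), with Lehmann–Romano step values,*
$$\gamma_1\text{-FDP}\le p+q+p\min\{1/2,\ e^{-q/p}\}.$$

*(iii) If $m\ge1$ and $u$ nulls are neither true nor false, then with either family of step values,*
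$$\gamma_1\text{-FDP}\le q+p\{2+\log(1+u/m)\}.$$

Part (iii) shows that moderate violations of (A1) have moderate effects. The bound stays free of $J$ as long as the number of streams in the indifference zone is at most a fixed multiple of the number in the alternative.

The next theorem shows that (i) is sharp, and identifies what replaces it when $q$ is much larger than $p$. Let
$$\kappa=\frac{\gamma_1}{\log\{1/(1-\gamma_1)\}}.$$

**Theorem 3.2.** *Assume (A1) and (A2). With either family of step values, $\mathcal E_D\le(1+o(1))\kappa pL$, and every procedure that dominates the stepdown procedure has worst-case error at least $(1-o(1))\min\{p+q,\kappa pL\}$. Hence, with trimmed step values,*
$$\mathcal E_D=(1+o(1))\min\{p+q,\ \kappa pL\}.$$

**Remark 3.1.** Without trimming, the bound $p+q$ can fail. If $\gamma_1=.1$, $p\le2/3$ and $q=p/9$, the Lehmann–Romano values have $\liminf\mathcal E_D\ge3p/2$. The example, given at the end of Section 6.1, adapts Example 3.1 of Romano and Shaikh (2006a).

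### 3.2 Stepup Procedures

A stepup procedure can reject a large batch of true nulls while accepting no false null. Condition (2) does not restrict such events, so part of the logarithm survives.

**Theorem 3.3.** *Assume (A1) and (A2). With either family of step values,*
$$\mathcal E_U=(1+o(1))\min\big\{1,\ \gamma_1pL+(1-\gamma_1)\min\{q,pL\}\big\}.$$
*The right-hand side is also a lower bound for the worst-case error of every procedure that dominates the stepup procedure.*

## 4 Implementation

### 4.1 Choosing the Multipliers

Fix $\alpha,\beta\in(0,1)$. We first evaluate the published procedures.

**Corollary 4.1.** *Under (A1) and (A2), Bartroff's recommended step values give*
$$\alpha+\beta\le\liminf L\,\mathcal E_D\le\limsup L\,\mathcal E_D\le\alpha+\beta+\alpha\min\{1/2,e^{-\beta/\alpha}\}$$
*and $\mathcal E_U\to\gamma_1\alpha$.*

Call $(p,q)$ *valid* if the worst-case $\gamma_1$-FDP is at most $\alpha$ and the worst-case $\gamma_2$-FNP is at most $\beta$.

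**Corollary 4.2.** *Assume (A1) and (A2), and let $\varepsilon\in(0,1)$.*

*(i) For the trimmed stepdown procedure, a fixed pair $(p,q)$ is valid for all $J$ if and only if $p+q\le\min\{\alpha,\beta\}$.*

*(ii) For either stepdown procedure, if the pairs $(p_J,q_J)$ are valid and $\liminf q_J>\alpha$, then $p_J\le(1+o(1))\alpha/(\kappa L)$. With trimmed values, the pair $(1-\varepsilon)\big(\alpha/(\kappa L),\,\beta\big)$ is valid for large $J$.*

*(iii) For either stepup procedure, valid pairs satisfy $p_J\le(1+o(1))\alpha/(\gamma_1L)$ and $q_J\le(1+o(1))\beta/(\gamma_2L)$. The pair $(1-\varepsilon)\big(\alpha/(\gamma_1L),\,\beta/(\gamma_2L)\big)$ is valid for large $J$.*

### 4.2 Numerical Comparisons

Theorem 3.1 already helps at moderate $J$. Take $J=1000$ and $\gamma_1=\gamma_2=.1$, for which $D_1=3.4179$ (Romano and Shaikh, 2006a, Remark 3.1). The table gives multipliers for the untrimmed stepdown values (3).

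| $(\alpha,\beta)$ | Published $(p,q)$ | Valid under (A1) and (A2) |
|---|---|---|
| $(.05,\ .05)$ | $(.0146,\ .0146)$ | $(.0211,\ .0211)$ |
| $(.05,\ .2)$ | $(.0146,\ .0585)$ | $(.0146,\ .123)$ |

The first row uses Theorem 3.1(ii) on both sides. The second row is a setting simulated by Bartroff (2018). It keeps his type I guarantee and uses the mirror image of Theorem 3.1(ii), which more than doubles every type II step value.

## 5 Conclusions and Discussion

Under (A1) and (A2), the type II guarantees of the component tests also protect against type I errors. As a result:

- both sets of stepdown values can be enlarged by a factor of order $\log J$;
- the stepup values can be enlarged asymptotically by the factors $1/\gamma_1$ and $1/\gamma_2$, and by no more.

Three limits of these results should be noted. First, like the classical sharpness examples, our lower bounds range over all statistics that satisfy the marginal error conditions. A particular model, such as Gaussian random walks, may allow larger step values. Second, the asymptotics are on the scale $\log J$, so the multipliers in Corollary 4.2(ii) and (iii) describe limits and are not finite-$J$ prescriptions. Third, we have studied error probabilities and step values, and make no claim of optimal expected sample size.

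## 6 Proofs and Auxiliary Results

Write $\gamma=\gamma_1$, $c=\gamma/(1-\gamma)$, $\lambda=\log\{1/(1-\gamma)\}$ and $s(x)=\lfloor cx\rfloor+1$. The error event is
$$F=\{V>\gamma R\}=\{V\ge s(S)\}.$$
For integers $x\ge0$ and $1\le t\le x+s(x)$,
$$t-x\le\lfloor\gamma t\rfloor+1,\quad\text{with equality at }t=x+s(x).\tag{4}$$
Indeed, $i=t-x$ satisfies $(1-\gamma)(i-1)\le\gamma x$, so $i-1\le\gamma t$. If $i=s(x)$, then also $(1-\gamma)i>\gamma x$, so $\gamma t<i$.

Let $M(t)$ be the number of true nulls for which the event in (1) occurs. It is nondecreasing in $t$.

**Lemma 6.1.** *Under (1), (2) and (A2), both procedures satisfy $EM(t)\le v\alpha_t$ and $EW\le mq$. For the stepdown procedure, $M(t)\ge\min\{V,(t-S)^+\}$ for all $t$. For the stepup procedure, $M(t)\ge V$ for all $t\ge R$.*

*Proof.* An undecided stream is accepted as soon as its statistic is at most $a_1$, and rejected as soon as it is at least $b_1$. So an accepted false null realizes the event in (2) with $t=J$, and $EW\le m\beta_J\le mq$. Likewise, a true null rejected with statistic at least $b_t$ is counted by $M(t)$. The bound on $EM(t)$ is (1).

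List the rejections in time order, and by decreasing statistic within each time. In the stepdown procedure the $\ell$th has statistic at least $b_\ell$, and the $i$th true null in the list has position at most $S+i$. In the stepup procedure every rejected statistic is at least $b_R$. ∎

The second lemma turns a distribution of counts into data streams. It also hides the accepted false nulls among true ones, so that further rejections cannot repair the FDP.

**Lemma 6.2.** *Let $1\le m\le h<J/2$ be integers and let $v=J-m$. Consider a law of $(V,S)$ on $\{0,\dots,v\}\times\{0,\dots,m\}$, with $R=V+S$, such that*

*(a) for all $t$, $E\min\{V,(t-S)^+\}\le v\alpha_t$ in the stepdown case, or $E[V\mathbf 1_{\{R\le t\}}]\le v\alpha_t$ in the stepup case;*

*(b) $E(m-S)\le m\beta_{J-2h}$;*

*(c) $R\le m$ whenever $S<m$.*

*Then every procedure dominating the stepdown or stepup procedure, respectively, has worst-case error at least*
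$$\Big(1-\frac{m}{(1-\gamma)h}\Big)P(V>\gamma R).$$

*Proof.* Draw $(V,S)$ and form a list of $m$ false and $v$ true entries. Call $S$ false entries and $V$ true entries *high*, and call the others *low*. Assign values as follows.

- In the stepdown case, the high false entries get $b_1$ and the high true entries get $b_{S+1},\dots,b_R$. In the stepup case, all high entries get $b_R$.
- If $S<m$, mark $h$ of the low entries, including all the false ones, and give them the value $a_{J-2h}$. This is possible because $m-S\le h<J-R$.
- All other low entries get $a_1$.

Allocate the entries to the streams by a uniformly random permutation, and let the value allocated to stream $j$ be $\Lambda^{(j)}(1)$. For $n\ge2$, put $\Lambda^{(j)}(n)=a_1$ for a true entry and $\Lambda^{(j)}(n)=b_1$ for a false one. The statistics themselves are the data. Let $H^{(j)}$ consist of the laws that satisfy (1) and equal $a_1$ for $n\ge2$. Let $G^{(j)}$ consist of those that satisfy (2) and equal $b_1$ for $n\ge2$.

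Condition on the set $\mathcal F$ of streams that receive false entries, which is independent of $(V,S)$. The true streams are then exchangeable, and so are the false ones. Let $t'$ be the largest index with $b_{t'}=b_t$. By (a), a true stream reaches $b_t$ with probability at most $\alpha_{t'}=\alpha_t$. A false stream can reach $(-\infty,a_t]$ only if $a_t\ge a_{J-2h}$. In that case (b) bounds the probability by $\beta_{J-2h}\le\beta_t$. Thus (1), (2), (A1) and (A2) hold for each value of $\mathcal F$.

At time 1 the stepwise procedure rejects exactly the high entries. It also accepts all the low ones, because the marked entries can be ranked after the other $J-R-h\ge J-2h$ low entries. A dominating procedure therefore stops by time 1. It rejects the high entries and a set $A$ of low ones, chosen from the time 1 data and independent randomization.

Now leave $\mathcal F$ random, and condition on $(V,S)$, the time 1 data, the set of marked streams and the randomization. The false marked streams form a uniformly random subset of the marked streams. So each low stream is false with conditional probability at most $m/h$. If $V>\gamma R$, the enlarged rejection set can have FDP at most $\gamma$ only if $A$ is nonempty and more than a fraction $1-\gamma$ of it is false. By Markov's inequality this has conditional probability at most $m/\{(1-\gamma)h\}$. The claimed bound therefore holds on average over $\mathcal F$, and hence for some value of $\mathcal F$. ∎

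We always apply Lemma 6.2 with $h=\lfloor J/\sqrt L\rfloor$ and $m\le J/L$. Then $m/h\to0$, and both families of step values satisfy
$$\beta_{J-2h}\ge(1-o(1))q,\qquad v\alpha_t\ge(1-o(1))\gamma pt\quad\text{uniformly in }t>L.\tag{5}$$
Both inequalities follow from the definitions: the numerator at index $t$ is at least $\gamma_it-1$, and the denominator is at most $\min\{J,\ J-t+\gamma_it+1\}$.

### 6.1 Proofs of Results for Stepdown Procedures

**Proof of Theorem 3.1.** Assume $v\ge1$, since otherwise $F$ is empty. Put $k=s(m)$, $k'=\max\{1,k-1\}$ and $\sigma=s(S)$. On $F$ we have $S+\sigma\le R$, and Lemma 6.1 gives
$$M(S+\sigma)\ge\sigma.\tag{6}$$
The two error types are linked by the inequality
$$\frac{\sigma}{\max\{\sigma,k'\}}+\frac Wm\ge1,\tag{7}$$
where $W/m=0$ if $m=0$. This is trivial when $\sigma\ge k'$. When $\sigma<k'$, we have $k'=k-1\le cm$. By (A2), every false null that is not accepted is rejected, so $S\ge m-W$. Hence $\sigma>cS\ge c(m-W)$, and (7) follows.

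(i) Let $T=\min\{J,m+k\}$. If $T=m+k$, then (4) gives $v\delta_T^\circ=k'$. Otherwise $v\delta_T^\circ\le v\le k-1$. In both cases $EM(T)\le pk'$. On $F$ we have $S+\sigma\le T$, because $S\le m$. So (6) and (7) yield
$$\mathbf 1_F\le\frac{M(T)}{k'}+\frac Wm .$$
Taking expectations gives $P(F)\le p+q$. The FNP bound is the mirror image.

(ii) and (iii). Let $K=s(J-v)$, so that $\sigma\le K$ and $k'\le K$. For $i\ge1$, let $t_i$ be the largest $t$ with $v\alpha_t\le pi$, which exists because $v\alpha_1\le p$. On $F$, (4) and $S\le J-v$ give
$$v\alpha_{S+\sigma}\le\frac{pv\sigma}{J-S}\le p\sigma .$$
Hence, by (6), $M(t_i)\ge\sigma$ for all $i\ge\sigma$. For $1\le g\le K$ define
$$Z_g=\sum_{i=g}^{K-1}\frac{M(t_i)}{i(i+1)}+\frac{M(t_K)}K .$$
These are the weights used by Lehmann and Romano (2005, Lemma 3.1). On $F$ we have $Z_g\ge\sigma/\max\{\sigma,g\}$, while $EZ_g\le p\,(1+\sum_{i=g+1}^K1/i)$. Taking $g=1$, and then taking $g=k'$ and using (7), we obtain
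$$P(F)\le p(1+\log K),\qquad P(F)\le q+p+p\sum_{i=k'+1}^K\frac1i .\tag{8}$$

Under (A1), $K=k$. If $k\le e^{q/p}$, the first bound is at most $p+q$. Otherwise $k\ge2$, and the second bound equals $p+q+p/k$ with $1/k\le\min\{1/2,e^{-q/p}\}$. This proves (ii).

For (iii), the first and last terms of the sum in (8) are each at most $1/2$. Any remaining terms total at most $\log\{(K-1)/(k'+1)\}$. Since $K-1\le c(m+u)$ and $k'+1>cm$, this is at most $\log(1+u/m)$. ∎

**Proof of Theorem 3.2.** *Upper bound.* Let $T=\min\{J,m+s(m)\}$. Define a nonincreasing function by $f(1)=1+1/\lambda$, $f(t)=1/\{\lambda(t-1)\}$ for $2\le t\le T$, and $f(t)=0$ for $t>T$. On $F$ we have $S+s(S)\le T$, and Lemma 6.1 gives
$$\sum_{t=1}^T\{f(t)-f(t+1)\}M(t)\ge\sum_{i=1}^{s(S)}f(S+i)\ge1 .$$
The last inequality is clear if $S=0$. If $S\ge1$, the middle sum is at least $\lambda^{-1}\log\{1+s(S)/S\}\ge\lambda^{-1}\log(1+c)=1$.

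By (4) with $x=m$, the denominator of $\delta_t$ is at least $v$ for $t\le T$. Thus $EM(t)\le p(\gamma t+1)$ for these $t$, and summation by parts yields
$$P(F)\le p\Big\{f(1)+\gamma\sum_{t=1}^Tf(t)\Big\}\le p\{\kappa L+O(1)\}.$$

*Lower bound.* Randomizing the number of correct rejections over many scales is an idea of Romano and Shaikh (2006a, Remark 3.1; 2006b, Theorem 4.1). Here the scales must also fit within the type II budget.

Fix $\varepsilon\in(0,1)$ and let $m=\lfloor J/L\rfloor$. Set $x_0=\lceil L\rceil$ and $x_i=x_{i-1}+s(x_{i-1})$. Let $N$ be the largest index with $x_N\le J/L^2$. Since $\log(x_i/x_{i-1})=\lambda+O(1/L)$, we have $\gamma N\sim\kappa L$. Put $Q=\min\{q,\gamma pN\}$, and give $(S,R)$ the following law:

- $(x_{i-1},x_i)$ with probability $(1-\varepsilon)Q/N$, for each $i=1,\dots,N$;
- $(m,m+s(m))$ with probability $(1-\varepsilon)p$;
- $(m,m)$ with the remaining probability.

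For large $J$ we have $V\le v$, and condition (c) of Lemma 6.2 holds. Condition (b) follows from (5) and $P(S<m)\le(1-\varepsilon)q$.

For condition (a), note that $\min\{V,(t-S)^+\}$ counts the integers in $(S,R]\cap[1,t]$. It vanishes for $t\le L$. The intervals $(x_{i-1},x_i]$ are disjoint, so the first $N$ outcomes contribute at most $(1-\varepsilon)\gamma p\min\{t,x_N\}$ to its expectation. The next outcome contributes nothing if $t\le m$. If $t>m$, it contributes at most $(1-\varepsilon)p(\gamma t+1)$ by (4), and in this range $x_N\le t/L$. The expectation is therefore at most $(1-\varepsilon)(1+o(1))\gamma pt$, uniformly in $t>L$. By (5), condition (a) holds for large $J$.

Finally,
$$P(V>\gamma R)=(1-\varepsilon)(p+Q)\ge(1-\varepsilon)\min\{p+q,\gamma pN\}.$$
How large $J$ must be depends only on $\varepsilon,\gamma_1,\gamma_2$. Lemma 6.2 now gives the lower bound, and Theorem 3.1(i) supplies the remaining upper bound for trimmed values. ∎

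**Proof of Remark 3.1.** Take $m=9$. Let $(S,R)$ equal $(8,9)$ with probability $(1-\varepsilon)p$, equal $(9,11)$ with probability $(1-\varepsilon)p/2$, and equal $(9,9)$ otherwise. The expectation in (a) is $0$ for $t\le8$, is $(1-\varepsilon)p$ for $t=9$, and is at most $2(1-\varepsilon)p$ for $t\ge10$. Also $E(m-S)=9(1-\varepsilon)q$. Since $v\alpha_9\to p$ and $v\alpha_{10}\to2p$, Lemma 6.2 applies for large $J$. The first two outcomes have FDP above $.1$. ∎

### 6.2 Proofs of Results for Stepup Procedures

The denominator of $\delta_t$ exceeds $J-(1-\gamma)t$, so
$$J\delta_t\le(\gamma t+1)\Big(1+\frac t{\gamma J}\Big)\le\gamma t+1+\frac1\gamma+\frac{t^2}J .$$
Hence, for integers $1\le x\le y\le J$ and a constant $C=C(\gamma)$,
$$\sum_{t=x}^{y-1}\frac{J\delta_t}{t(t+1)}+\frac{J\delta_y}y\le\gamma\log\frac yx+C.\tag{9}$$
When $x\le R\le y$, Lemma 6.1 shows that the left-hand side of (9), with $M(t)$ in place of $J\delta_t$, is at least $V/R$. Therefore
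$$E\Big[\frac VR\,\mathbf 1_{\{x\le R\le y\}}\Big]\le p\Big(\gamma\log\frac yx+C\Big).\tag{10}$$
By rounding inward and truncating at $J$, (10) extends to all real $1\le x\le y$.

**Proof of Theorem 3.3.** *Upper bound.* If $m=0$, then $V=R$ and (10) gives $P(F)\le p(\gamma L+C)$. Otherwise put $z=p\log m\le pL$, and split $F$ into three parts.

1. On $\{R\le m/L\}$ we have $W\ge m(1-1/L)$, so this part has probability at most $q/(1-1/L)$. Since $V/R>\gamma$ on $F$, (10) also bounds it by $z+O(p)$.
2. The part in $\{m/L<R\le mL\}$ has probability $O(p\log L)$, again by (10).
3. On $\{R>mL\}$ we have $V/R\ge1-1/L$. By (10) with $x=m$ and $y=J$, this part has probability at most $(\gamma pL-\gamma z+Cp)/(1-1/L)$.

Now add the three bounds and use
$$\min\{q,z\}-\gamma z\le(1-\gamma)\min\{q,z\}\le(1-\gamma)\min\{q,pL\}.$$
The remainder $O(p\log L)$ is $o(\gamma pL)$, which proves the upper bound.

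*Lower bound.* Fix $\varepsilon\in(0,1)$ and let $m=\lfloor\min\{e^{q/p},J/L\}\rfloor\ge1$. Then
$$p\log m\le q,\qquad p\log m=\min\{q,pL\}+O(p\log L).$$
Assign masses as follows, for integers $r$.

- For $L<r\le m$, give mass $(1-\varepsilon)p/r$ to the outcome $R=r$, $V=\lfloor\gamma r\rfloor+1$.
- For $\max\{L,m/(1-\gamma)\}<r\le J$, give mass $(1-\varepsilon)\gamma p/r$ to the outcome $R=r$, $S=m$.

All these outcomes have $V>\gamma R$ and, for large $J$, $V\le v$. Their total mass is
$$(1-\varepsilon)p\{\log m+\gamma(L-\log m)+O(\log L)\}=(1-\varepsilon+o(1))\big[\gamma pL+(1-\gamma)\min\{q,pL\}\big].$$
If this exceeds 1, scale the masses down to total 1. Otherwise put the remaining mass on $S=R=m$.

Only the first family has $S<m$. It satisfies (c) and has mass at most $(1-\varepsilon)p\log m\le(1-\varepsilon)q$, so (b) follows from (5). The two ranges of $r$ are disjoint, so $E[V\mathbf 1_{\{R\le t\}}]$ is zero for $t\le L$ and at most $(1-\varepsilon)pt(\gamma+1/L)$ for $t>L$. By (5), condition (a) holds for large $J$, uniformly in $p$ and $q$. Lemma 6.2 completes the proof. ∎

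### 6.3 Proofs of the Corollaries

**Proof of Corollary 4.1.** We first check that $D_1(\gamma)\sim L$ and $D_2(\gamma)\sim L$. With $m=J-v$ and $\delta_0=0$, the definitions in Bartroff (2018) can be written as $D_i=\max_{1\le v\le J}\Sigma_i(v)$, where
$$\Sigma_1(v)=\sum_{t=1}^{\bar t-1}\frac{v\delta_{j(t)}}{t(t+1)}+\frac{v\delta_{j(\bar t)}}{\bar t},\qquad
\Sigma_2(v)=v\sum_{\substack{1\le j\le J\\ \lfloor\gamma j\rfloor+1\le v}}\frac{\delta_j-\delta_{j-1}}{\max\{j-m,\lfloor\gamma j\rfloor+1\}}.$$
Here $j(t)=\min\{J,m+t,\lceil t/\gamma\rceil-1\}$ and $\bar t=\min\{\lfloor\gamma J\rfloor+1,v,s(m)\}$.

For the upper bounds, the numerator of $\delta_{j(t)}$ is at most $t$, so $\delta_{j(t)}\le t/(J-j(t)+t)\le t/v$. This gives $\Sigma_1\le1+L$. Also $\Sigma_2\le(J/\gamma)\sum_{j\le J}(\delta_j-\delta_{j-1})/j\le L+C/\gamma$, by summation by parts and (9).

For the lower bounds, take $m=\lfloor J/L\rfloor$ and $J$ large, so that $\bar t=s(m)$. For $t<\bar t$ we have $t/\gamma\le m+t\le J$, so $j(t)=\lceil t/\gamma\rceil-1$ and $\delta_{j(t)}\ge t/J$. Thus
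$$\Sigma_1\ge\frac vJ\sum_{t<s(m)}\frac1{t+1}\sim L .$$
In $\Sigma_2$, keep only those $j\le m$ at which $\lfloor\gamma j\rfloor$ increases. For them $\delta_j-\delta_{j-1}\ge1/J$, so
$$\Sigma_2\ge\frac vJ\sum_{i=2}^{\lfloor\gamma m\rfloor+1}\frac1i\sim L .$$

The recommended multipliers therefore satisfy $pL\to\alpha$ and $qL\to\beta$. In particular, $p+q<\kappa pL$ for large $J$. Substituting in Theorems 3.1(ii), 3.2 and 3.3 gives the claims. ∎

**Proof of Corollary 4.2.** In (i), sufficiency is Theorem 3.1(i). For necessity, Theorem 3.2 and its mirror image show that both worst-case errors tend to $p+q$.

In (ii), Theorem 3.2 gives $\min\{p_J+q_J,\kappa p_JL\}\le(1+o(1))\alpha$. The first entry eventually exceeds $\alpha$ by a fixed margin, so the second must satisfy the inequality. For the proposed pair, $\mathcal E_D\le(1-\varepsilon+o(1))\alpha$, and Theorem 3.1(i) bounds the $\gamma_2$-FNP by $(1-\varepsilon)\beta+o(1)$.

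In (iii), the necessary conditions follow from Theorem 3.3 and its mirror image. For the proposed pair we have $p,q\to0$, so the two worst-case errors tend to $(1-\varepsilon)\alpha$ and $(1-\varepsilon)\beta$. ∎
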